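# How Many Kernels Does a Differential Entropy Estimator Need? Sharp Limits for KNIFE on Product Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

KNIFE estimates differential entropy (DE) by the cross-entropy of a learned mixture of $M$ Gaussian kernels. We determine how small its bias can be on data with $d$ i.i.d. coordinates, as $d\to\infty$. Under mild moment conditions, the optimal bias per coordinate with $e^{Rd}$ kernels converges to the value of a one-dimensional variational problem. The corresponding lower bound holds for all $d$ and $M$. Diagonal covariances attain the limit, and neither full covariances nor Gaussian autoregressive kernels improve it. For an explicit class of marginals, bounded bias requires superexponentially many kernels, and we find their number up to a factor $e^{o(d)}$. For the uniform distribution on a cube it is
$$\Big(\big(\tfrac{4e}{\pi}+o(1)\big)\log d\Big)^{d/2}.$$
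We also show that, on i.i.d. pairs and with $e^{o(d)}$ kernels, the optimally trained KNIFE estimate of mutual information agrees to first order with the estimate from a single Gaussian.

## 1 Introduction

Information measures can serve as training objectives only if their estimators are differentiable, tractable and able to follow a changing distribution. Pichler et al. (2022) designed KNIFE to meet these three requirements. It fits a Gaussian mixture whose weights, means and covariances are all learned, and it reports the average negative log-likelihood of the data.

The cost of KNIFE grows with the number $M$ of kernels, so tractability depends on how many are needed. Pichler et al. prove a confidence bound for the Parzen–Rosenblatt estimator and leave bounds tailored to KNIFE for future work. Any such bound must account for the divergence between the data distribution and the best $M$-kernel mixture, which neither more data nor a better optimizer can remove.

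In this paper, we compute this divergence asymptotically for product distributions. All the synthetic benchmarks of Pichler et al. consist of i.i.d. coordinates or i.i.d. pairs. The problem is not a count of modes: the cube has a flat density, yet no exponential number of kernels gives it bounded bias.

### 1.1 Contributions

Throughout, the marginal density $p$ is fixed and satisfies the moment conditions of Section 2.1.

1. We give a single-letter formula for the optimal bias per coordinate (Theorem 1). For bounded $p$ of bounded support, $M$ kernels improve on one kernel by only $O(\log M)$ nats, uniformly in $d$ (Corollary 2).
2. We identify the critical exponential rate for approximating $p^{\otimes d}$. Below it, every mixture has exponentially small overlap with the data distribution (Theorem 3).
3. For every $p$ of bounded variation, $(C_p\log d)^{d/2}$ kernels give bounded bias. We prove a matching lower bound, with the exact constant, when $p$ vanishes on finitely many nondegenerate intervals (at least one) and is locally bounded below elsewhere. We also find the sharp growth for $p\propto e^{-|x|^\beta}$, $\beta>2$ (Theorem 4).
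4. We compute the limit of the mutual information (MI) estimator with subexponentially many kernels (Corollary 5). On the uniform MI benchmark, its two optimal entropy biases cancel exactly.

### 1.2 Existing Results and Related Works

**DE estimation.** KNIFE extends the fixed-centre estimator of Schraudolph (2004) and the single-Gaussian estimator of McAllester & Stratos (2020). Nilsson et al. (2024) observed experimentally that its accuracy deteriorates with the dimension. Our lower bounds show that, for non-Gaussian products, this happens under every training procedure.

**Approximation by Gaussian mixtures.** Li & Barron (1999) give $O(1/M)$ bounds in divergence, with constants that depend on the target and the kernel family. Kruijer et al. (2010) obtain rates for smooth univariate densities. Ma et al. (2024) prove upper and lower bounds for Gaussian location mixtures, and Nguyen (2026) studies which densities can be approximated at all. Darijani et al. (2026) compute the best single Gaussian for a cube and deduce upper bounds for mixtures. We know of no earlier matching bounds, as $d\to\infty$, for product targets and unrestricted covariances.

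**Information-theoretic tools.** Mixture fitting was related to rate-distortion theory by Gray (2001) and Banerjee et al. (2004). The closest precedent for Theorems 1 and 3 is the common information of Wyner (1975), whose converse argument we adapt. We also use soft covering (Wyner, 1975; Han & Verdú, 1993; Cuff, 2013) and the change-of-measure method for strong converses (Tyagi & Watanabe, 2020). The decomposition by erosion in Lemma 11 is in the spirit of Li & El Gamal (2017).

## 2 The Bias of KNIFE

### 2.1 Setting

Let $X\sim p$ be real-valued, with $\mathbb EX^4<\infty$ and $\mathbb E\log^2p(X)<\infty$. Write $h$ for its DE and $D$ for the Kullback–Leibler divergence. Logarithms are natural. Let $\mathcal G_{d,M}$ be the set of mixtures of at most $M$ nondegenerate Gaussians on $\mathbb R^d$.

Given $q\in\mathcal G_{d,M}$ and samples $\mathbf x_n\sim p^{\otimes d}$, KNIFE returns $-\frac1N\sum_{n=1}^N\log q(\mathbf x_n)$. If $q$ was trained independently of these samples, the bias conditional on $q$ is $D(p^{\otimes d}\|q)$. We therefore study
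$$B_d(M):=\inf_{q\in\mathcal G_{d,M}}D(p^{\otimes d}\|q).$$
Let $M_d(\varepsilon)$ be the least $M$ for which some $q\in\mathcal G_{d,M}$ has bias at most $\varepsilon$. A single kernel gives
$$B_d(1)=dJ,\qquad J=J(p):=\tfrac12\log(2\pi e\operatorname{Var}X)-h.$$
We also use the *overlap* $\int\min(p^{\otimes d},q)$, which is one minus the total variation distance.

For $v=(\mu,\sigma)\in\mathbb R\times(0,\infty)$, let $\varphi_v$ be the $\mathcal N(\mu,\sigma^2)$ density. An *autoregressive kernel* is a density
$$g(\mathbf x)=\prod_{i=1}^d\varphi_{v_i(x_1,\dots,x_{i-1})}(x_i)$$
with arbitrary measurable maps $v_i$. These include all Gaussians and all one-layer masked autoregressive flows (Papamakarios et al., 2017).

In Sections 2.2 and 2.3, every lower bound is proved for mixtures of autoregressive kernels, and every upper bound uses only diagonal Gaussians. For $\mathcal G_{d,M}$, the results extend to invertible affine images of $p^{\otimes d}$.

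### 2.2 A Single-Letter Formula

For a random pair $(X,V)$ with $V=(\mu,\sigma)$, where $X$ need not have law $p$, put
$$\mathsf R:=\mathbb E\,D(P_{X|V}\|p),\qquad \mathsf D:=\mathbb E\,D(P_{X|V}\|\varphi_V).$$
If $X\sim p$, then $\mathsf R=I(X;V)$. Define
$$F(R):=\inf\{\mathsf D:\ X\sim p,\ I(X;V)\le R\}.$$
Thus $F(R)$ is the non-Gaussianity that remains after $R$ nats about one coordinate have been revealed.

**Theorem 1.** *The function $F$ is convex, nonincreasing and continuous on $[0,\infty)$, with $F(0)=J$. For all $d$ and $M$,*
$$B_d(M)\ge d\,F\Big(\frac{\log M}{d}\Big).$$
*If $d\to\infty$ and $(\log M)/d\to R<\infty$, then $B_d(M)/d\to F(R)$.*

When $M$ is subexponential, the slope of $F$ at zero gives the value of additional kernels.

**Corollary 2.** *Let $s_p:=\sup_{R>0}(J-F(R))/R$. Then $B_d(M)\ge dJ-s_p\log M$ for all $d$ and $M\ge2$. If $M\to\infty$ and $\log M=o(d)$, then*
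$$\frac{dJ-B_d(M)}{\log M}\to s_p.$$
*The constant $s_p$ is finite if $p$ is bounded and has bounded support.*

### 2.3 Convergence Analysis

We next ask how many kernels make the error small. Define
$$R^*:=\inf\{I(X;V):\ X\sim p,\ P_{X|V}=\varphi_V\},$$
with $\inf\emptyset=\infty$.

**Theorem 3.** *We have $F(R)=0$ if and only if $R\ge R^*$. In particular, $R^*>0$ unless $p$ is Gaussian.*

- *If $R<R^*$, there is $c>0$ such that, for all $d$, every mixture of at most $e^{Rd}$ kernels has overlap at most $e^{-cd}$.*
- *If $R>R^*$, there are mixtures of at most $e^{Rd}$ kernels whose overlap tends to one.*

Every density that vanishes on an interval has $R^*=\infty$. The next result covers that case.

**Theorem 4.** *Let $d\to\infty$, and let $\varepsilon=\varepsilon_d$ satisfy $e^{-o(d)}\le\varepsilon=o(d)$. Put $L:=\log(d/\varepsilon)$.*

*(a) If $p$ has bounded variation, then $M_d(\varepsilon)^{2/d}=O(L)$.*

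*(b) Suppose in addition that $\Omega$ is a finite union of open intervals with disjoint closures, that $p=0$ outside $\Omega$, and that $p$ is bounded away from zero on compact subsets of $\Omega$. With $\rho(x):=\operatorname{dist}(x,\Omega^c)$,*
$$\frac{M_d(\varepsilon)^{2/d}}{L}\to c_p:=\frac{\exp\big(2h-2\,\mathbb E\log\rho(X)\big)}{\pi e}.$$
*Here $c_p=0$ if $\Omega=\mathbb R$, and $0<c_p<\infty$ otherwise.*

*(c) If $p(x)\propto e^{-|x|^\beta}$ with $\beta>2$, then*
$$\frac{M_d(\varepsilon)^{2/d}}{L^{1-2/\beta}}\to\frac{e^{2h}}{\pi e}.$$

*The lower bounds in (b) and (c) remain valid if the mixture is only required to have overlap at least $e^{-\varepsilon}$.*

The constant in (b) has a simple meaning. A kernel may lose mass of order $\varepsilon/d$ outside $\Omega$ in each coordinate. Its standard deviation near $x$ is therefore at most about $\rho(x)/\sqrt{2L}$. The theorem shows that this is the only obstruction: jumps and corners of $p$ inside $\Omega$ add no further cost at this order.

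### 2.4 Conditional Differential Entropy and Mutual Information

Let $(\mathbf X,\mathbf Y)$ consist of $d$ i.i.d. copies of $(X,Y)$. KNIFE estimates MI by subtracting a conditional cross-entropy from a marginal one. If both are trained optimally, its population value is
$$\widehat I_{d,M}:=\inf_{q}\mathbb E[-\log q(\mathbf X)]-\inf_{(q_{\mathbf y})}\mathbb E[-\log q_{\mathbf Y}(\mathbf X)].$$
Here $q,q_{\mathbf y}\in\mathcal G_{d,M}$, and the parameters of $q_{\mathbf y}$ may be any measurable function of $\mathbf y$.

**Corollary 5.** *Suppose that $\operatorname{Var}X$, $h(X)$ and $h(X|Y)$ are finite. If $\log M=o(d)$, then*
$$\frac{\widehat I_{d,M}}d\to\frac12\log\operatorname{Var}X-\frac12\,\mathbb E\log\operatorname{Var}(X|Y).$$

The limit is the value at $M=1$. In particular, dependence that leaves the conditional mean and variance constant is missed to first order.

## 3 Consequences for Synthetic Data

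### 3.1 Differential Entropy Estimation

The constant of Theorem 4(b) is easy to evaluate. Below, $\gamma$ is Euler's constant and $H(\mathbf w)$ is the Shannon entropy of the weights.

| Marginal | $h-\mathbb E\log\rho(X)$ | $c_p$ |
|---|---|---|
| Uniform | $1+\log2$ | $4e/\pi$ |
| Exponential | $1+\gamma$ | $e^{1+2\gamma}/\pi$ |
| Symmetric triangles with disjoint closed supports and weights $\mathbf w$ | $1+H(\mathbf w)$ | $e^{1+2H(\mathbf w)}/\pi$ |

Taking $\varepsilon$ to be a power of $d$ gives, in each case and for every fixed $\theta>0$,
$$M=\big\lceil(\theta c_p\log d)^{d/2}\big\rceil\quad\Longrightarrow\quad B_d(M)=d^{\,1-\theta+o(1)}.\tag{1}$$
The best overlap tends to one if $\theta>1$. It is at most $\exp(-d^{1-\theta-o(1)})$ if $\theta<1$.

**Triangle mixture.** Pichler et al. describe the difficulty of this benchmark through its $k^d$ modes, where $k$ is the number of triangles. With equal weights, bounded bias requires $k^d\big((e/\pi+o(1))\log d\big)^{d/2}$ kernels. For large $d$, the number of kernels per mode thus exceeds the number of modes.

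**Simplex.** The threshold also transfers to a distribution that is not a product. Here the construction uses full covariances.

**Corollary 6.** *Let $M=\lceil(\theta e^{1+2\gamma}\pi^{-1}\log d)^{d/2}\rceil$. The total variation distance from the uniform law on a $d$-dimensional simplex to $\mathcal G_{d,M}$ tends to one if $0<\theta<1$, and to zero if $\theta>1$.*

### 3.2 Mutual Information Estimation

The uniform benchmark of Pichler et al. has $Y=tX+\sqrt{1-t^2}\,E$, where $X$ and $E$ are independent, centred and uniform with unit variance. Both $\mathbf X$ and its conditional law given $\mathbf Y$ are uniform on boxes. By affine invariance, both optimal biases equal that of the cube. Hence $\widehat I_{d,M}=I(\mathbf X;\mathbf Y)$ for all $d$ and $M$, although each entropy is overestimated by $\frac d2\log\frac{\pi e}6-O(\log M)$.

The cancellation disappears when $X$ and $Y$ are exchanged. Corollary 5 then gives the limit $-\frac12\log(1-t^2)$. For $0<t\le1/\sqrt2$, integrating the trapezoidal density of $Y$ gives the true value $t/(2\sqrt{1-t^2})$ per coordinate. For small $t$, only a fraction of about $t$ of the information is reported.

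## 4 Concluding Remarks

On a non-Gaussian product distribution, KNIFE needs exponentially many kernels to remove a fixed fraction of the bias of a single Gaussian. On the cube and on triangle mixtures, it needs superexponentially many to make the bias bounded. Any convergence guarantee for KNIFE is subject to these limits.

Our upper bounds are existence results and do not address optimization or sample size. Theorem 4 is asymptotic and gives no numerical prediction in small dimensions. We leave open whether the uniform law on every convex body requires $(c\log d)^{d/2}$ kernels for small fixed bias.

## References

Banerjee, A., Dhillon, I., Ghosh, J., and Merugu, S. An information theoretic analysis of maximum likelihood mixture estimation for exponential families. *ICML*, 2004.

Cuff, P. Distributed channel synthesis. *IEEE Trans. Inf. Theory*, 2013.

Darijani, A., Soufian, E., and Beyerer, J. Closed-form Gaussian information projection for embedded hypercubes and Beta–Gaussian mixtures. arXiv:2611.16022, 2026.

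Gray, R. M. Gauss mixture vector quantization. *ICASSP*, 2001.

Han, T. S. and Verdú, S. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.

Kruijer, W., Rousseau, J., and van der Vaart, A. Adaptive Bayesian density estimation with location-scale mixtures. *Electron. J. Stat.*, 2010.

Li, C. T. and El Gamal, A. Distributed simulation of continuous random variables. *IEEE Trans. Inf. Theory*, 2017.

Li, J. Q. and Barron, A. R. Mixture density estimation. *NIPS*, 1999.

Ma, Y., Wu, Y., and Yang, P. On the best approximation by finite Gaussian mixtures. arXiv:2404.08913, 2024.

McAllester, D. and Stratos, K. Formal limitations on the measurement of mutual information. *AISTATS*, 2020.

Nguyen, H. D. Characterisations of Kullback–Leibler approximation by finite Gaussian mixtures. arXiv:2604.10899, 2026.

Nilsson, V., Samaddar, A., Madireddy, S., and Nyquist, P. REMEDI: Corrective transformations for improved neural entropy estimation. *ICML*, 2024.

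Papamakarios, G., Pavlakou, T., and Murray, I. Masked autoregressive flow for density estimation. *NIPS*, 2017.

Pichler, G., Colombo, P., Boudiaf, M., Koliander, G., and Piantanida, P. A differential entropy estimator for training neural networks. *ICML*, 2022. arXiv:2202.06618.

Posner, E. C. Random coding strategies for minimum entropy. *IEEE Trans. Inf. Theory*, 1975.

Schraudolph, N. N. Gradient-based manipulation of nonparametric entropy estimates. *IEEE Trans. Neural Netw.*, 2004.

Tyagi, H. and Watanabe, S. Strong converse using change of measure arguments. *IEEE Trans. Inf. Theory*, 2020.

van Erven, T. and Harremoës, P. Rényi divergence and Kullback–Leibler divergence. *IEEE Trans. Inf. Theory*, 2014.

Wyner, A. D. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.

# Appendix

Constants $c,C>0$ may depend on $p$ and may change from line to line.

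## A Bounding the Bias

Three lemmas are needed. The first reduces a mixture in dimension $d$ to a pair $(X,V)$.

**Lemma 7.** *Let $q=\sum_{m=1}^Mu_mg_m$ be a mixture of autoregressive kernels. Let $P$ be a law on $\mathbb R^d$ with $a:=D(P\|p^{\otimes d})<\infty$ and $b:=D(P\|q)<\infty$. There is a pair $(X,V)$ with*
$$D(P_X\|p)\le\frac ad,\qquad \mathsf D\le\frac bd,\qquad \mathsf R\le\frac{a+\log M}d.$$

*Proof.* Draw $\mathbf X\sim P$, and then a label $U=m$ with probability $u_mg_m(\mathbf X)/q(\mathbf X)$. Let $P_i$ be the conditional law of $X_i$ given $(U,X_1,\dots,X_{i-1})$. Let $V_i$ be the parameter of the $i$-th factor of $g_U$, which is a function of the same variables.

The likelihood ratio of $(U,\mathbf X)$ with respect to $u_mg_m(\mathbf x)$ is $dP/dq$. The chain rule gives
$$b=D(P_U\|u)+\sum_i\mathbb E\,D(P_i\|\varphi_{V_i}),\qquad \sum_i\mathbb E\,D(P_i\|p)=a+I(U;\mathbf X).\tag{2}$$
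Moreover, $I(U;\mathbf X)\le\log M$ and $\sum_iD(P_{X_i}\|p)\le a$. Take $(X,V)=(X_j,V_j)$ for an independent uniform index $j$. The three bounds follow from convexity of $D$. ∎

For $0<\alpha<1$, let $D_\alpha(p\|\varphi):=\frac1{\alpha-1}\log\int p^\alpha\varphi^{1-\alpha}$. Jensen's inequality gives, for every law $P$,
$$D(P\|\varphi)+\frac\alpha{1-\alpha}D(P\|p)\ge D_\alpha(p\|\varphi).\tag{3}$$

**Lemma 8.** *For every density $p$, the function $v\mapsto D_{1/2}(p\|\varphi_v)$ has compact sublevel sets. Every sequence of pairs with bounded $\mathsf R$ and $\mathsf D$ has a weakly convergent subsequence. The functionals $\mathsf R$, $\mathsf D$ and $D(P_X\|p)$ are convex and weakly lower semicontinuous in the joint law.*

*Proof.* The function is continuous. If $|\mu|\to\infty$ or $\sigma\to\infty$, the $\varphi_v$-mass of every bounded set tends to zero. If $\sigma\to0$, the interval $\mu\pm\sqrt\sigma$ has $\varphi_v$-mass tending to one and $p$-mass tending to zero. In each case $\int\sqrt{p\varphi_v}\to0$, which proves the first claim.

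By (3), $\mathbb E\,D_{1/2}(p\|\varphi_V)\le\mathsf R+\mathsf D$, so the laws of $V$ are tight. The laws of $X$ are tight because $D(P_X\|p)\le\mathsf R$.

Finally, $\mathsf R$ and $\mathsf D$ are the divergences of the joint law from $P_V(dv)p(x)dx$ and $P_V(dv)\varphi_v(x)dx$. Both reference measures depend linearly and weakly continuously on the joint law. The last claim follows because $D$ is jointly convex and jointly weakly lower semicontinuous (Posner, 1975). ∎

The third lemma is a form of soft covering. It controls the divergence in the direction needed here, and it allows the kernels to differ from the true conditional laws.

**Lemma 9.** *Let $X\sim p$, and let $(X,V)$ have finite $\mathsf R$ and $\mathsf D$. Let $\iota_1,\dots,\iota_d$ be i.i.d. copies of $\iota:=\log\frac{p(X|V)}{p(X)}$. Suppose that $\tau>0$ and $0<\eta\le1/8$ satisfy*
$$\sqrt{\tau/M}+2\,\mathbb P\Big\{\sum_i\iota_i>\log\tau\Big\}\le\eta^2.$$
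*Then some mixture $q$ of $M+1$ diagonal Gaussians satisfies*
$$D(p^{\otimes d}\|q)\le(1+2\eta)\,d\,\mathsf D+Cd\sqrt\eta,$$
*where $C$ depends only on $p$. If $\mathsf D=0$, some mixture of $M$ diagonal Gaussians is within $\eta^2$ of $p^{\otimes d}$ in $L^1$.*

*Proof.* Draw $V_{mi}$ i.i.d. from $P_V$, and define
$$\tilde q(\mathbf x):=\frac1M\sum_{m=1}^M\prod_ip(x_i|V_{mi}),\qquad q_0(\mathbf x):=\frac1M\sum_{m=1}^M\prod_i\varphi_{V_{mi}}(x_i).$$
For an independent $\mathbf X\sim p^{\otimes d}$, put $W:=\tilde q(\mathbf X)/p^{\otimes d}(\mathbf X)$ and $Q:=q_0(\mathbf X)/p^{\otimes d}(\mathbf X)$. Then $\mathbb EQ\le1$.

Given $\mathbf X$, the variable $W$ is an average of $M$ i.i.d. nonnegative terms of mean one. Split each term according to whether it exceeds $\tau$. The lower part has conditional variance at most $\tau$, and the upper part has mean $\mathbb P\{\sum_i\iota_i>\log\tau\}$. Hence
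$$\mathbb E\|\tilde q-p^{\otimes d}\|_1=\mathbb E|W-1|\le\eta^2.\tag{4}$$
If $\mathsf D=0$, then $q_0=\tilde q$, and the last claim follows.

Put $\Lambda:=\log(W/Q)$ and $\mathcal E:=\{|W-1|\le\eta\}$. By (4), $\mathbb P(\mathcal E^c)\le\eta$ and $b:=\mathbb E[W;\mathcal E^c]\le2\eta$. Two applications of the log-sum inequality give
$$\mathbb E[W\Lambda]\le d\,\mathsf D,\qquad \mathbb E[W\Lambda;\mathcal E^c]\ge b\log b\ge-C\sqrt\eta.$$
Also $W\Lambda_-\le Q$. On $\mathcal E$ we therefore have
$$-\log Q=\Lambda-\log W\le\frac{W\Lambda_+}{1-\eta}-\frac{W\Lambda_-}{1+\eta}+2\eta\le\frac{W\Lambda}{1-\eta}+3\eta Q+2\eta.$$
It follows that $\mathbb E[-\log Q;\mathcal E]\le(1+2\eta)d\,\mathsf D+C\sqrt\eta$.

Let $\varphi$ be the standard normal density, and set $q:=(1-\eta)q_0+\eta\varphi^{\otimes d}$. On $\mathcal E$, we have $\log(p^{\otimes d}/q)\le-\log Q+2\eta$. On $\mathcal E^c$, we use $q\ge\eta\varphi^{\otimes d}$. By Cauchy–Schwarz, this event contributes at most
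$$\eta\log(1/\eta)+d\sqrt\eta\,\|\log(p/\varphi)\|_{L^2(p)}.$$
The norm is finite by our moment conditions. The claimed bound thus holds on average over the $V_{mi}$, and hence for some choice of them. ∎

**Proof of Theorem 1.** Monotonicity and $F(0)=J$ follow from the definition. By Lemma 8, the infimum defining $F$ is attained, and $F$ is convex and lower semicontinuous. Hence it is continuous. Lemma 7 with $P=p^{\otimes d}$ gives the lower bound.

For $R=0$, the matching upper bound is $B_d(M)\le dJ$. For $R>0$, fix $R'<R$ and a pair attaining $F(R')$. Apply Lemma 9 with $M-1$ in place of $M$ and $\log\tau=d(R+R')/2$. Since $\mathbb E\iota\le R'$, the law of large numbers allows $\eta\to0$. Thus $\limsup B_d(M)/d\le F(R')$. Let $R'\uparrow R$. ∎

**Proof of Corollary 2.** The inequality follows from Theorem 1. For the limit, fix $R>0$ and put $k:=\lfloor(\log M)/R\rfloor$, which is eventually at most $d$. Using one Gaussian on the last $d-k$ coordinates gives $B_d(M)\le B_k(M)+(d-k)J$. Since $B_k(M)/k\to F(R)$,
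$$\liminf\frac{dJ-B_d(M)}{\log M}\ge\frac{J-F(R)}R.$$
Take the supremum over $R$.

Now let $p$ be bounded with bounded support, normalized to mean zero and variance one. Let $X\sim p$ and $I(X;V)<\infty$. Write $a$ and $b$ for the conditional mean and variance of $X$, and put $\Delta:=D(P_{X|V}\|p)$. We have $\mathsf D\ge\frac12\mathbb E\log(2\pi eb)-h$ and $\mathbb E(a^2+b)=1$. Therefore
$$2(J-\mathsf D)\le\mathbb E[a^2+b-1-\log b].$$
It suffices to bound the bracket by $C\Delta$. Pinsker's inequality gives $|a|+|b-1|\le C\sqrt\Delta$, which settles the case $b\ge1/2$. If $b<1/2$, it gives $\Delta\ge c$. In that case,
$$\tfrac12\log(2\pi eb)\ge h(P_{X|V})\ge-\Delta-\log\|p\|_\infty$$
yields $-\log b\le2\Delta+C\le C'\Delta$. ∎

**Proof of Theorem 3.** By Lemma 8, the infimum defining $R^*$ is attained when finite, as is the one defining $F$. This gives the first assertion.

Suppose that $q$ has overlap at least $e^{-\varepsilon}$. The law $P$ with density proportional to $\min(p^{\otimes d},q)$ then satisfies
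$$D(P\|p^{\otimes d})\le\varepsilon,\qquad D(P\|q)\le\varepsilon.\tag{5}$$
If the claim for $R<R^*$ failed for every $c=1/n$, Lemma 7 would give pairs with $D(P_X\|p)\le1/n$, $\mathsf D\le1/n$ and $\mathsf R\le R+1/n$. A limit from Lemma 8 would show that $R^*\le R$, a contradiction.

For $R>R^*$, apply the last part of Lemma 9 to a pair attaining $R^*$, with $\log\tau=d(R+R^*)/2$. ∎

**Proof of Corollary 5.** Put $J_\alpha(p):=\inf_vD_\alpha(p\|\varphi_v)$. As $\alpha\uparrow1$, the divergence $D_\alpha$ increases to $D$ (van Erven & Harremoës, 2014). For $\alpha\ge1/2$, its sublevel sets in $v$ are compact by Lemma 8, and they are nested. Hence $J_\alpha(p)\uparrow J(p)$ for every density with finite variance and entropy.

The identities (2) also hold when the factors of the product differ. Apply them with $a=0$ to $\bigotimes_ip_{y_i}$, where $p_y$ is the density of $X$ given $Y=y$. Together with (3), they give
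$$D\Big(\bigotimes_ip_{y_i}\Big\|q_{\mathbf y}\Big)\ge\sum_iJ_\alpha(p_{y_i})-\frac\alpha{1-\alpha}\log M.$$
Average over $\mathbf Y$, divide by $d$, and let $d\to\infty$ and then $\alpha\uparrow1$. By monotone convergence, the optimal conditional bias per coordinate has lower limit at least $\mathbb EJ(p_Y)$. One Gaussian attains this value. The same argument applies to the marginal term, and subtraction gives the result. ∎

## B Counting the Kernels

We first prove the lower bound for one coordinate, and then construct pairs that attain it.

**Lemma 10.** *Let $p$ be as in Theorem 4(b) with $\Omega\ne\mathbb R$, or as in Theorem 4(c). Put $\ell:=\int p\log\rho$ in case (b), and $\ell:=\beta^{-1}\log L$ in case (c). Let $L\to\infty$ and $\delta:=e^{-L}$. Any pairs with $D(P_X\|p)\le\delta$ and $\mathsf D\le\delta$ satisfy*
$$\mathsf R\ge\frac12\log\frac L{\pi e}+h-\ell-o(1).$$

*Proof.* In case (b), $\log\rho$ is $p$-integrable, since $p$ is bounded, $\Omega$ has finitely many boundary points, and $\rho(x)\le C+|x|$.

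Let $q_1:=\mathbb E\varphi_V$. By convexity, $D(P_X\|q_1)\le\delta$. Squared Hellinger distance is at most the divergence, so $\|\sqrt{q_1}-\sqrt p\|_2\le2\sqrt\delta$. Thus, for every Borel set $A$,
$$q_1(A)\le2p(A)+8\delta.\tag{6}$$
If $\max(|\mu|,\sigma)>t$, then $\varphi_v\{|x|>t\}\ge0.3$. Hence (6) and Chebyshev's inequality give
$$\mathbb P\{\max(|\mu|,\sigma)>t\}\le C(t^{-2}+\delta).\tag{7}$$

Put $\Gamma:=\Omega^c$ in case (b), and $\Gamma:=\{|x|\ge L^{1/\beta}\}$ in case (c). For large $L$, we have $p(\Gamma)\le\delta$. Call $v$ *good* if
$$\varphi_v(\Gamma)\le L\delta,\qquad D(P_{X|V=v}\|\varphi_v)\le L\delta,\qquad\max(|\mu|,\sigma)\le L.$$
By (6), (7) and Markov's inequality, $V$ is good with probability $1-O(1/L)$.

*Good kernels are narrow.* Fix a good $v$ and put $t:=\operatorname{dist}(\mu,\Gamma)/\sigma$. Every component of $\Gamma$ has length at least some fixed $c_0>0$. So $\Gamma$ contains an interval of length $\min(c_0,\sigma)$ lying within distance $(t+1)\sigma$ of $\mu$. Consequently,
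$$Le^{-L}\ge\varphi_v(\Gamma)\ge\frac cLe^{-(t+1)^2/2}.$$
Uniformly over good $v$, this yields
$$\sigma\le(1+o(1))\frac{\operatorname{dist}(\mu,\Gamma)}{\sqrt{2L}}.\tag{8}$$

*Narrow kernels cost information.* Write $P:=P_{X|V=v}$. For $0<s<1/2$, the variational inequality for $D$ gives
$$s\,\mathbb E_P\frac{(X-\mu)^2}{\sigma^2}\le L\delta-\frac12\log(1-2s).$$
Taking $s=\sqrt{L\delta}$ shows that this second moment is at most $1+o(1)$. Therefore
$$D(P\|p)\ge\mathbb E_P\log\frac{\varphi_v}p\ge-\log\sigma-\frac12\log(2\pi e)+\mathbb E_P[-\log p(X)]-o(1).$$
For the other values of $v$, use $D(P\|p)\ge0$. With (8), we obtain
$$\mathsf R\ge\frac12\log\frac L{\pi e}+\mathbb E[-\log p(X);\text{good}]-\mathbb E[\log\operatorname{dist}(\mu,\Gamma);\text{good}]-o(1).$$

*Passing to the limit.* The law of $X$ tends to $p$ in total variation, and $-\log p$ is bounded below. By truncation, the first expectation has lower limit at least $h$.

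In case (c), the second expectation is at most $\ell$. In case (b), the laws of $\mu$ are tight by (7), so (8) gives $X-\mu\to0$ in probability. Thus $\mu$ converges in law to $p$. The function $\log\rho$ is upper semicontinuous. On the good event $|\mu|\le L$, so (7) makes the positive part of $\log\rho(\mu)$ uniformly integrable there. The second expectation therefore has upper limit at most $\ell$. ∎

For the upper bound, we write $p$ as an exact mixture of truncated Gaussians. Let $\|f\|_{BV}$ denote the pointwise variation of $f$ on $\mathbb R$. For a density $\kappa$ supported on $[-1,1]$, put $\kappa_r(x):=\kappa(x/r)/r$.

**Lemma 11.** *Let $f\ge0$ have integral $m\in(0,\infty)$ and satisfy $\|f\|_{BV}\le T$. There are functions $w_k\ge0$ such that, in $L^1$,*
$$f=\sum_{k\ge0}w_k*\kappa_{r_k},\qquad r_k=\frac m{4T}\,6^{-k},\qquad\int w_k\le2^{-k}m.$$

*Proof.* Put $f_0:=f$, and define
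$$w_k(x):=\inf_{|y-x|\le r_k}f_k(y),\qquad f_{k+1}:=f_k-w_k*\kappa_{r_k}.$$
Since $w_k(x)\le f_k(y)$ whenever $|x-y|\le r_k$, we have $f_{k+1}\ge0$.

For $x<x'$, the difference $|w_k(x)-w_k(x')|$ is at most the sum of the variations of $f_k$ on $[x-r_k,x'-r_k]$ and on $[x+r_k,x'+r_k]$. Hence $\|w_k\|_{BV}\le2\|f_k\|_{BV}$. Convolution with a density does not increase variation, so $\|f_k\|_{BV}\le3^kT$.

Finally, $f_k(x)-w_k(x)$ is at most the variation of $f_k$ on $[x-r_k,x+r_k]$. Integrating gives
$$\int f_{k+1}=\int(f_k-w_k)\le2r_k3^kT=2^{-k-1}m.$$
The remainders thus tend to zero in $L^1$, and $\int w_k\le\int f_k\le2^{-k}m$. ∎

From now on, $K:=\sqrt{2L+6}$. Let $Z$ be a standard normal variable conditioned on $|Z|\le K$, and let $\kappa$ be the density of $Z/K$. A *representation* of $p$ is a random pair $(\mu,r)$, independent of $Z$, such that $\mu+rZ/K\sim p$. Every decomposition $p=\sum_kw_k*\kappa_{r_k}$ with $w_k\ge0$ gives one, with $\mathbb P\{r=r_k\}$ determined by the masses $\int w_k$.

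**Lemma 12.** *Let $p$ be bounded, and let $\varepsilon$ be as in Theorem 4. Suppose that for all large $L$ there are a representation and a number $\bar r>0$ with $\mathbb Ee^{s|\log(r/\bar r)|}\le C$, where $s>0$ and $C$ do not depend on $L$. Then*
$$\frac{\log M_d(\varepsilon)}d\le\frac12\log\frac L{\pi e}+h-\mathbb E\log r+o(1).$$

*Proof.* Put $X:=\mu+rZ/K$ and $V:=(\mu,r/K)$. Then $P_{X|V}$ is $\varphi_V$ truncated at $K$ standard deviations. The discarded mass is at most $e^{-K^2/2}$, so $\mathsf D\le2e^{-K^2/2}\le\varepsilon/(10d)$. Moreover,
$$\iota=\log K-\log r-\tfrac12\log(2\pi)-\tfrac12Z^2+\mathsf D-\log p(X).$$
Consequently,
$$\mathbb E\iota=\frac12\log\frac L{\pi e}+h-\mathbb E\log r+o(1).$$

Finite variance implies $\int\sqrt p<\infty$. As $p$ is bounded, $|\log p(X)|$ has an exponential moment. By Hölder's inequality, $|\iota-\mathbb E\iota|$ has an exponential moment bounded uniformly in $L$.

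Fix $\xi>0$, and take $\log\tau=d(\mathbb E\iota+\xi)$ and $M=\lceil\tau e^{\xi d}\rceil$. By Chernoff's bound, Lemma 9 applies for large $d$ with $\eta=e^{-cd}$, where $c>0$ does not depend on $d$. The resulting bias is at most $\varepsilon/5+Cde^{-cd/2}$, which is eventually below $\varepsilon$. Since $\xi$ is arbitrary, the claim follows. ∎

**Proof of Theorem 4.** For the lower bounds, apply Lemma 7 with $P=p^{\otimes d}$, or with the law in (5) if only the overlap is controlled. This gives a pair with
$$D(P_X\|p)\le e^{-L},\qquad\mathsf D\le e^{-L},\qquad\mathsf R\le\frac{\log M}d+e^{-L}.$$
Lemma 10 proves the lower bounds in (b) and (c). For $\Omega=\mathbb R$ there is nothing to prove. It remains to construct representations.

*Part (a).* Apply Lemma 11 to $p$. Lemma 12 applies with $\bar r=1$ and any $s>0$ with $6^s<2$, and $\mathbb E|\log r|=O(1)$.

*Part (b).* Fix a small $\xi>0$. There is a smooth function $w$, compactly supported in $\Omega$, with
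$$0\le w\le(1-\xi)p,\qquad\int w\ge1-2\xi,\qquad\|w\|_{BV}\le4\|p\|_{BV}.$$
To obtain it, restrict $p$ to a large interval and take its infimum over windows of small radius $2a$. Then mollify at radius $a$ and multiply by $1-\xi$. The estimates in the proof of Lemma 11 give the three properties.

Put $\rho_\xi:=\min(\rho,1/\xi)$. Using a fine smooth partition of unity, write $w=\sum_jw^{(j)}$ as a finite sum, and choose constants $r^{(j)}$ such that
$$(1-\xi)\rho_\xi\le r^{(j)}<\rho\qquad\text{on }\operatorname{supp}w^{(j)}.$$
The function $g:=\sum_jw^{(j)}*\kappa_{r^{(j)}}$ is supported in a compact subset of $\Omega$ that does not depend on $K$. As $K\to\infty$, the density $\kappa$ concentrates at zero, so $g\to w$ in $C^1$. Since $p$ is bounded below on that compact set, $g\le p$ for large $K$.

The remainder $p-g$ has mass in $[\xi,2\xi]$. For large $K$, its variation is at most $T:=5\|p\|_{BV}+1$. Decompose it by Lemma 11. Together with $g$, this gives a representation that satisfies the hypothesis of Lemma 12 with $\bar r=1$, and
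$$\mathbb E\log r\ge\int w\log\big((1-\xi)\rho_\xi\big)-C\xi\log(1/\xi).$$
As $\xi\to0$, the right side tends to $\int p\log\rho$. This follows from dominated convergence if $\Omega\ne\mathbb R$, and the limit is $+\infty$ otherwise. Applying Lemma 12 and then letting $\xi\to0$ proves (b).

*Part (c).* Fix $a\in(0,1)$, and set
$$\bar r:=aL^{1/\beta},\qquad\sigma:=\bar r/K,\qquad\xi:=\sigma^{1/4},\qquad A:=\log L.$$
Both $\sigma$ and $\xi$ decay as powers of $L$. Put $g:=\big((1-\xi)p\mathbf 1_{[-A,A]}\big)*\kappa_{\bar r}$. We check that $g(z)\le p(z)$ for large $L$.

- Suppose $|z|\le A^2$. For $|x-z|\le\sqrt\sigma$, we have $p(x)\le p(z)\exp(\beta A^{2\beta-2}\sqrt\sigma)=(1+o(\xi))p(z)$. The kernel mass outside this range is at most $2e^{-1/(2\sigma)}=o(\xi p(z))$. Hence $g(z)\le p(z)$.
- Suppose $A^2<|z|\le\bar r+A$. Then $|z|\le L^{1/\beta}$ and $(|z|-A)^2\ge az^2$, so
$$\frac{(|z|-A)^2}{2\sigma^2}\ge\frac{z^2L^{1-2/\beta}}a\ge|z|^\beta+(a^{-1}-1)L^{1-2/\beta}.$$
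Thus $g(z)\le\sigma^{-1}e^{-(|z|-A)^2/(2\sigma^2)}\le p(z)$.
- If $|z|>\bar r+A$, then $g(z)=0$.

The remainder $p-g$ has mass in $[\xi,2\xi]$ and variation at most $2\|p\|_{BV}$. Decomposing it by Lemma 11 gives a representation with
$$\mathbb E|\log(r/\bar r)|=O(\xi\log L)=o(1),\qquad\mathbb Ee^{s|\log(r/\bar r)|}\le1+C\xi(\bar r/\xi)^s.$$
The last expression is bounded for sufficiently small $s>0$. Apply Lemma 12 and let $a\uparrow1$. ∎

**Proof of Corollary 6.** By affine invariance, it suffices to consider the uniform density $u$ on $\{\mathbf x\ge0:\sum_ix_i\le d\}$. Let $p$ be the standard exponential density. Then
$$u(\mathbf x)=\psi\Big(\sum_ix_i\Big)p^{\otimes d}(\mathbf x),\qquad\psi(t):=a_de^{t-d}\mathbf 1_{\{t\le d\}},\qquad a_d:=\frac{d!\,e^d}{d^d}\in[1,e\sqrt d].$$
In particular, $\min(u,q)\le a_d\min(p^{\otimes d},q)$. The overlap bound following (1) proves the claim for $\theta<1$.

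Let $1<\theta'<\theta$ and $L=\theta'\log d$. Use the representation from Theorem 4(b), with its accuracy parameter small enough, in the proofs of Lemmas 9 and 12. This gives random mixtures $q_0$ and $\tilde q$ with at most $e^{-cd}M$ components. By (4), $\mathbb E\|\tilde q-p^{\otimes d}\|_1\le e^{-cd}$.

Let $\delta\le d^{-\theta'}$ be the standard normal mass outside $[-K,K]$. For some density $p'$,
$$q_0\ge(1-\delta)^d\tilde q,\qquad\mathbb Eq_0=\big((1-\delta)p+\delta p'\big)^{\otimes d}.$$

Fix $\xi>0$. Approximate the density $e^t\mathbf 1_{\{t\le0\}}$ within $\xi$ in $L^1$ by a finite Gaussian mixture. Translating it by $d$ and multiplying by $a_d$ gives a function $\tilde\psi$ with
$$\|\tilde\psi-\psi\|_1\le\xi a_d,\qquad\|\tilde\psi\|_1=a_d,\qquad\|\tilde\psi\|_\infty\le C_\xi a_d.$$
Evaluate $\psi$ and $\tilde\psi$ at $\sum_ix_i$. For large $d$, the function $\tilde\psi q_0$ is a positive combination of at most $M$ Gaussians.

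A sum of independent variables, at least $d/2$ of which are standard exponential, has density at most $C/\sqrt d$. Expand $\mathbb Eq_0$ according to which coordinates are drawn from $p'$. The terms with between $1$ and $d/2$ such coordinates have total weight at most $d\delta$. Those with more have total weight at most $2^d\delta^{d/2}$. Hence
$$\mathbb E\big\|\tilde\psi\big(q_0-(1-\delta)^d\tilde q\big)\big\|_1\le Cd\delta+C_\xi a_d2^d\delta^{d/2}=o(1).$$
We also have $(1-\delta)^d\to1$, $\mathbb E\|\tilde\psi(\tilde q-p^{\otimes d})\|_1=o(1)$ and $\|(\tilde\psi-\psi)p^{\otimes d}\|_1\le C\xi$. Together these give
$$\mathbb E\|\tilde\psi q_0-u\|_1\le C\xi+o(1).$$
Choose a realization satisfying this bound and normalize it, which at most doubles the error. Letting $\xi\to0$ completes the proof. ∎
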